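\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\KL}{D_{\rm KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\QMF}{\mathcal Q_{\rm MF}}
\newcommand{\B}{\mathcal B}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Coordinate Ascent Variational Inference Attains the Posterior Contraction Rate below a Sharp Correlation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical theory of mean-field variational inference concerns the global optimizer of a non-convex objective, while the estimator used in practice is the output of coordinate ascent variational inference (CAVI). We prove that this output itself attains the posterior contraction rate. The result allows latent variables, any number of bounded blocks of finite or infinite dimension, and priors that are far from log-concave. Its main hypothesis bounds a population version $\rho$ of the generalized correlation of Bhattacharya, Pati and Yang. If $\rho<1/2$, the usual prior mass condition suffices for a tempered likelihood, and an added entropy condition covers the ordinary posterior. More generally, a prior mass condition with step size $\eta\in(0,1]$ suffices if $\rho<1-\eta/2$, and this threshold is sharp for every $\eta$. Randomized CAVI then needs $O(\log n)$ sweeps, whatever the number of blocks. The order of updates matters: at arbitrarily small correlation, sequential CAVI can need order $\sqrt n/\log n$ sweeps. Applications give near-minimax guarantees for CAVI in sparse and additive probit regression, and the sparse rate in high-dimensional Gaussian mixtures.
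\end{abstract}

\section{Introduction}
Variational inference (VI) replaces posterior sampling by optimization, and much is known about the optimizer. If the prior gives enough mass to a neighborhood of the truth, and the variational family is rich enough, the global maximizer of the evidence lower bound (ELBO) contracts at the same rate as the posterior \cite{AR20,PBY18,YPB20,ZG20}. This theory covers sparse and nonparametric problems \cite{RS22}. In exactly these problems, however, the ELBO can have many local maxima, and nobody computes the global one.

The standard algorithm for the mean-field (MF) family is coordinate ascent variational inference (CAVI). Bhattacharya, Pati and Yang \cite{BPY} showed that CAVI contracts to the global optimizer when a generalized correlation between the blocks is small. For general two-parameter models their argument needs the Fisher correlation to be below $1/2$, a restriction which they trace to the method of proof. They also ask how the updating schemes compare when there are many blocks. Later work proves convergence under log-concavity \cite{AL24,LZ24}, or under transport inequalities at a fixed point together with weak interaction \cite{CCP26}. Convergence up to statistical accuracy is known for regular parametric models with smooth priors \cite{ZY23} and for particular models \cite{ZZ20}, and \cite{P26} compares the stability of two schemes in sparse regression. To our knowledge, no result for the algorithm works under assumptions on the prior comparable to those used for the optimizer.

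This article provides such a result. We do not try to show that CAVI finds the global optimizer. We anchor the generalized correlation at the true parameter and compute it in the population, which gives a number $\rho$ involving neither the data nor the prior. When $\rho<1/2$, prior mass at rate $\eps_n$ implies that randomized CAVI reaches squared error of order $\eps_n^2$ in $O(\log n)$ sweeps, and that every fixed point in a region of constant size is equally good. As for exact posteriors, one either tempers the likelihood or adds an entropy condition. For general priors the value $1/2$ cannot be improved. To go past it, we introduce a prior mass condition with a step size $\eta$, for which the exact threshold is $1-\eta/2$. Spike-and-slab, random series and truncated Gaussian priors satisfy it for every $\eta$, so for them any $\rho<1$ suffices. Finally, we show that the sequential scheme can be exponentially slower than the other two.

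Several ideas come from elsewhere. The passage from population to sample follows the analysis of EM in \cite{BWY17}, and guarantees for all stationary points are known for penalized $M$-estimators \cite{LW15}. Adding up one-block deviations is the smoothness argument of game theory \cite{R15,RSc15}, and is also used in \cite{LZ24}. The new ingredients are deviations whose cost is controlled by the data processing inequality, and a PAC-Bayes bound for the nonlinear functionals created by latent variables. The latter uses Maurey's sampling argument \cite{Pis81}.

Section~\ref{sec:back} sets up the model and the algorithm. Section~\ref{sec:main} states the main theorem and its sharpness, Section~\ref{sec:app} gives applications, and Section~\ref{sec:scan} compares the updating schemes. The main proofs are in Section~\ref{sec:proofs}, followed by a discussion in Section~\ref{sec:disc}. The appendices contain two auxiliary lemmas and the proofs for the applications.

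\section{Preliminary Background}\label{sec:back}
\subsection{Notation}
We observe i.i.d.\ $X_1,\dots,X_n$ and write $\E_0$ for expectation under their law. For a quantity $\phi_x$ depending on one observation, put $\bar\phi=\E_0\phi_X$. Besides the Kullback--Leibler divergence $\KL$, we use the R\'enyi divergence $D_{1+1/\tau}(P\|P')=\tau\log\int(dP/dP')^{1/\tau}dP$. Dots denote derivatives in the parameter, and $|\cdot|$ is the Euclidean norm. All functions are assumed jointly measurable. The following standard bound \cite{Cat07} is Markov's inequality combined with the variational formula $\E_\nu f\le\KL(\nu\|\nu_0)+\log\E_{\nu_0}e^f$.

\begin{lemma}[PAC-Bayes inequality]\label{lem:pb}
Let $\nu_0$ be a fixed probability measure, and suppose $\E_0e^{f(\vartheta,X)}\le1$ for every $\vartheta$. With probability at least $1-e^{-N}$, every $\nu$ satisfies $\sum_i\E_\nu f(\vartheta,X_i)\le\KL(\nu\|\nu_0)+N$.
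\end{lemma}

\subsection{Mean-field variational inference and CAVI algorithm}
The parameter space is $\Theta=\Theta_1\times\dots\times\Theta_d$, where $\Theta_j$ is a convex Borel subset of a separable Banach space. The prior is $\Pi=\otimes_j\Pi_j$, the truth is $\theta^0\in\Theta$, and $\delta=\theta-\theta^0$ throughout. Each $X_i$ comes with a latent variable $Z_i$, and the complete-data density has the form
\begin{equation}\label{eq:model}
\log\frac{p_\theta(x,z)}{p_{\theta^0}(x,z)}=\langle\psi_x(\theta),T_x(z)\rangle-A_x(\theta),
\end{equation}
with $\psi_x$ and $T_x$ taking values in a Euclidean space. We normalize so that $\psi_x(\theta^0)=0$ and $\E_0[T_X(Z)\mid X]=0$. Models without latent variables have $\psi_x=0$. For finitely many latent labels, $T_x$ is the centered indicator vector of the label. Define
\begin{gather*}
B_x(a)=\log\E_0\big[e^{\langle a,T_x(Z)\rangle}\mid X=x\big],\qquad m_x(q)=\nabla B_x(\E_q\psi_x),\\
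Q_x(\theta\mid m)=A_x(\theta)-\langle\psi_x(\theta),m\rangle .
\end{gather*}
Given a law $q$ for $\theta$, the optimal factor for the latent variable is proportional to $\exp\E_q\log p_\theta(x,\cdot)$, and $m_x(q)$ is the mean of $T_x$ under this factor.

Let $\QMF$ be the set of product measures on $\Theta$, and put $K(q)=\KL(q\|\Pi)$. After the latent factors are optimized out, the negative ELBO at inverse temperature $\alpha\in(0,1]$, as in \cite{YPB20}, equals up to a constant
\begin{equation}\label{eq:F}
F(q)=\alpha\sum_{i=1}^nv_{X_i}(q)+K(q),\qquad v_x(q)=\E_qA_x-B_x(\E_q\psi_x).
\end{equation}
The ordinary posterior corresponds to $\alpha=1$. A CAVI step on block $j$ refreshes the latent factors and then replaces $q_j$ by
\begin{equation}\label{eq:cavi}
q_j^+(d\theta_j)\ \propto\ \exp\Big\{-\alpha\sum_i\E_{q_{-j}}Q_{X_i}\big(\theta\mid m_{X_i}(q)\big)\Big\}\,\Pi_j(d\theta_j).
\end{equation}
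The \emph{randomized} scheme draws $j$ uniformly at each step, and the \emph{sequential} scheme cycles through $1,\dots,d$. In both, $q^{(t)}$ is the state after $t$ steps, and $d$ steps make a sweep. A step of the \emph{parallel} scheme replaces all factors at once. A \emph{fixed point} has $q_j^+=q_j$ for all $j$.

\section{Convergence analysis}\label{sec:main}
\subsection{Preliminaries}
Let $g_x=\dot A_x(\theta^0)$, which is minus the observed-data score. We identify a direction $h_j$ in block $j$ with the vector whose other blocks vanish. Fix a constant $\Lambda\ge1$.

\medskip\noindent{\bf Assumption A1 (smoothness).} The maps $A_x$ and $\psi_x$ are twice continuously differentiable, and $\nabla^2B_x\preceq I$. There are Hilbertian seminorms with $\sum_j[h_j]_x^2\le|h|_x^2$ such that, for all $\theta\in\Theta$ and all $m$ of the form $m_x(q)$,
\begin{gather*}
\ddot Q_x(\theta\mid m)[h_j,h_j]\le[h_j]_x^2,\qquad |\ddot Q_x(\theta\mid m)[h,h']|\le|h|_x|h'|_x,\\
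|\dot\psi_x(\theta)[h]|\le(1+\|\delta\|)\,|h|_x,\qquad\text{where }\ \|h\|^2:=\sum_j\E_0[h_j]_X^2 .
\end{gather*}
For each $x$, the functions $|\delta|_x$ and $g_x[\delta]$ are bounded on $\Theta$.

\medskip\noindent{\bf Assumption A2 (tails).} For all $\theta\in\Theta$, all $j$, all $h$ and all integers $k\ge1$,
\[
\|\delta_j\|\le\Lambda,\qquad \E_0e^{g_X[h]-|h|_X^2}\le1,\qquad \E_0|\delta|_X^{2k}\le k!\,\Lambda^k\|\delta\|^2(1+\|\delta\|^2)^{k-1}.
\]
The moment bound covers sub-Gaussian designs as well as bounded function classes. Only single blocks are bounded, so the diameter of $\Theta$ may grow like $\sqrt d$. We measure the error of $q$ by
\[
r^2(q)=\E_q\|\theta-\theta^0\|^2 .
\]

\noindent{\bf Assumption A3 (identifiability).} There are $v_0>0$ and $\B\subset\QMF$ such that $r^2(q)\le\Lambda\bar v(q)\le\Lambda v_0$ on $\B$. If $q'\in\QMF$ differs from a member of $\B$ in one factor and $\bar v(q')\le v_0$, then $q'\in\B$.

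\medskip
Usually $\B$ is the whole sublevel set $\{\bar v\le v_0\}$. Under label switching it is the component around $\theta^0$. We define the \emph{population generalized correlation} by
\begin{equation}\label{eq:rho}
\rho=\sup_{q\in\B,\ r(q)>0}\frac{r^2(q)-\bar s(q)}{r^2(q)},\qquad s_x(q)=\E_q\,\dot Q_x\big(\theta\mid m_x(q)\big)[\delta].
\end{equation}
Here $\bar s(q)$ is the average pull towards the truth, and $\rho$ is the fraction of it that is lost to dependence between blocks and to missing information.

\begin{remark}\label{rem:gauss}
Let $X\sim\mathcal N(\theta,\Omega^{-1})$ with diagonal blocks $\Omega_{jj}=I$, truth $\theta^0=0$ and unit balls $\Theta_j$. Take $[h_j]_x=|h_j|$ and $|h|_x^2=\lambda_{\max}(\Omega)|h|^2$. Then $\bar s(q)=2\bar v(q)=\E_q\theta'\Omega\theta$. So A1--A3 hold with $\B=\QMF$ and any large $v_0$, and $\rho=1-\lambda_{\min}(\Omega)$. For $d=2$ this is half of the quantity ${\rm GCorr}$ of \cite{BPY}.
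\end{remark}

We turn to the prior. For $\eta\in(0,1]$, let $q\circledast_\eta\mu$ be the law of $(1-\eta)\theta+\eta\vartheta$, where $\theta\sim q$ and $\vartheta\sim\mu$ are independent. Let $\tau\in(0,1)$.

\medskip\noindent{\bf Assumption P1 (prior mass with step size $\eta$).} There is $\mu_1\in\QMF$ with $r(\mu_1)\le\eps_n$ and $K(\mu_1)\le n\eps_n^2$. If $\eta<1$, there is also $\mu_\eta\in\QMF$ with
\[
r(\mu_\eta)\le\eps_n,\qquad D_{1+1/\tau}(\Pi\circledast_\eta\mu_\eta\,\|\,\Pi)\le n\eps_n^2 .
\]

\noindent{\bf Assumption P2 (entropy).} There are maps $R_j:\Theta_j\to\Theta_j$ with countable range such that $R=(R_1,\dots,R_d)$ satisfies $\sum_y\Pi(R\theta=y)^\tau\le e^{n\eps_n^2}$. Moreover, for $\theta$ in a set of prior probability one, $|R\theta-\theta|_x\le\omega(x)$ for all $x$, where $\E_0\exp\{\omega(X)^2/\eps_n^2\}\le2$.

\medskip
For $\eta=1$, P1 is the usual prior mass condition of VI \cite{AR20,YPB20,ZG20}. For $\eta<1$, it also asks that the prior not change too much when moved a fraction $\eta$ of the way to the truth. P2 is a summability condition of the kind used for exact posteriors in \cite{W04,Z06}.

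\subsection{Statistical accuracy of the iterates}
\begin{theorem}[CAVI attains the contraction rate]\label{thm:main}
Assume A1--A3, and suppose that $\rho\le1-\eta/2-\lambda$ for some $\eta,\lambda\in(0,1]$. There are constants $\tau,c\in(0,1)$ and $C$, depending only on $(\Lambda,v_0,\eta,\lambda)$, with the following property. Let $\alpha\in(0,1]$ and $\eps_n^2\le c\alpha$. Assume P1, and assume either $\alpha\le\tau$ or P2. Then, with probability at least $1-Ce^{-n\eps_n^2}$, the statements below hold simultaneously for all initializations $q^{(0)}\in\B$ with
\begin{equation}\label{eq:init}
\bar v(q^{(0)})+\frac{K(q^{(0)})}{\alpha n}\le\frac{v_0}4 .
\end{equation}
\begin{itemize}
\item[(i)] Randomized CAVI satisfies, on average over the choices of blocks,
\[
\E\,r^2(q^{(t)})\le C\Big(1-\frac cd\Big)^t+\frac{C\eps_n^2}\alpha\qquad\text{for all }t\ge0 .
\]
\item[(ii)] Every fixed point $q\in\B$ has $r^2(q)\le C\eps_n^2/\alpha$.
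\item[(iii)] Sequential CAVI satisfies $\limsup_tr^2(q^{(t)})\le C\eps_n^2/\alpha$. It also satisfies the bound in (i) in the two-block case, that is, when $d=1$, or when $d=2$ and there are no latent variables.
\end{itemize}
\end{theorem}

The constants do not depend on $d$, on the dimensions of the blocks, or on the prior. The initialization may be computed from the same data. If $v_0$ can be taken large, as in the regression models below, the prior itself is an admissible initialization.

\begin{remark}
The proof shows that $\E F(q^{(t)})\le Cn\eps_n^2+1$ after $O(\log n)$ randomized sweeps. Jensen's inequality and Lemma~\ref{lem:pb}, with $f=\alpha\log\{p_\theta(x)/p_{\theta^0}(x)\}$, give $\inf F\ge-n\eps_n^2$ with probability at least $1-e^{-n\eps_n^2}$. So CAVI maximizes the ELBO up to an error of order $n\eps_n^2$, which is the accuracy that the statistical theory of the optimizer uses.
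\end{remark}

\subsection{Sharpness}
\begin{theorem}[The threshold $1-\eta/2$ is sharp]\label{thm:sharp}
Let $\eta,a,\alpha\in(0,1]$ and $1-\eta/2<\rho<1$. There is a bivariate model as in Remark~\ref{rem:gauss} with population generalized correlation $\rho$, and a prior that satisfies P1 and P2 with $\eps_n^2=\log n/n$ for every $\tau$ and all large $n$, such that the following holds. The point mass $q^{(0)}$ at $(a,a)$ satisfies \eqref{eq:init}, but with probability tending to one, all three schemes started there have $r^2(q^{(t)})\ge a^2$ for every $t$.
\end{theorem}

Since $a$ is arbitrary, no warm start of constant radius helps. The case $\eta=1$ shows that the value $1/2$ met in \cite{BPY} is the true threshold when one assumes only prior mass and entropy bounds. The limit $\eta\to0$ recovers the threshold $1$ for Gaussian targets.

\section{Applications}\label{sec:app}
\subsection{Priors}
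{\bf Model selection priors.} Let $\Theta_j$ be symmetric. Let $\{0\}=V_{j,0}\subset V_{j,1}\subset\cdots$ be a finite or infinite chain of subspaces with $\dim V_{j,k}=k$, such that $\Theta_j\cap V_{j,k}$ is a convex body in $V_{j,k}$. Let $U_{j,k}$ be the uniform law on this body, and set
\begin{equation}\label{eq:ms}
\Pi_j=\sum_kw_{j,k}U_{j,k},\qquad w_{j,k}\propto(nd)^{-ak}.
\end{equation}
For a scalar block this is a spike-and-slab prior, and for a function it is a random series prior.

\begin{proposition}\label{prop:ms}
Assume A2, and suppose $|\theta_j|_x\le\omega_j(x)$ on $\Theta_j$ with $\E_0e^{\omega_j(X)^2/\Lambda^2}\le2$. Fix $\eta$, $\tau$ and $a\ge3/\tau$. For $n\ge C$ and any $\theta_j^\dagger\in\Theta_j\cap V_{j,k_j}$, the prior \eqref{eq:ms} satisfies P1 and P2 with
\[
\eps_n^2=C\Big\{\|\theta^\dagger-\theta^0\|^2+\Big(1+\sum_jk_j\Big)\frac{\log(nd)}n\Big\},\qquad C=C(\Lambda,\eta,a).
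\]
\end{proposition}

\noindent{\bf Gaussian and arbitrary priors.} Put $S_j=\{\theta_j\in\Theta_j:\|\delta_j\|\le\epsilon_j\}$. Part (b) below turns any prior into one with step size $\eta$, at no cost in rate when $d$ is fixed.

\begin{proposition}\label{prop:any}
In each of the following cases, P1 holds for all $\tau$ with $\eps_n^2=\sum_j\epsilon_j^2+d/n$.

(a) $\Pi_j$ is a centered Gaussian measure $\Gamma_j$ conditioned on $\Theta_j$, and $S_j$ has mass at least $e^{-n\epsilon_j^2}$ under both $\Gamma_j$ and its dilation by $(2/\eta-1)^{1/2}$.

(b) $\Pi_j=\sum_{k\ge1}2^{-k}\Pi_j^{(k)}$, where $\Pi_j^{(1)}$ is any prior with $\Pi_j^{(1)}(S_j)\ge e^{-n\epsilon_j^2}$, and $\Pi_j^{(k+1)}=\Pi_j^{(k)}\circledast_\eta\Pi_j^{(1)}$.
\end{proposition}

In the examples, $\alpha=1$ and the prior is \eqref{eq:ms}, with $a$ a sufficiently large constant. The number $\kappa\ge1$ is arbitrary, and $a$, $c$ and $C$ may depend on it.

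\subsection{Examples started from the prior}
Let $Z=f_\theta(W)+\mathcal N(0,1)$ and $X=(W,Y)$. Here $Y=Z$ in Gaussian regression, and $Y=1(Z>0)$ in probit regression with the augmentation of \cite{AC93}.

\medskip\noindent{\bf Sparse regression.} Let $f_\theta(w)=w'\theta$ and $\Theta_j=[-\kappa,\kappa]$. Assume that $W\in\R^d$ has sub-Gaussian norm at most $\kappa$ and $\E_0WW'\succeq I/\kappa$. Let $\theta^0$ have $s_0\ge1$ nonzero entries and $|\theta^0|\le\kappa$. Each update is an explicit mixture of a point mass and a truncated normal.

\begin{proposition}\label{prop:sparse}
If $s_0\log(nd)\le cn$, then with probability at least $1-C/n$, randomized CAVI started at $\Pi$ has $\E r^2(q^{(t)})\le Cs_0\log(nd)/n$ for all $t\ge Cd\log n$.
\end{proposition}

This allows $d\gg n$ and any fixed condition number, and it needs no lower bound on the nonzero coefficients.

\medskip\noindent{\bf Adaptive additive regression.} Fix $d$, and let $W$ have a density on $[0,1]^d$ with values in $[1/\kappa,\kappa]$. Let $f_\theta(w)=\sum_j\theta_j(w_j)$. The set $\Theta_j$ consists of the continuous periodic functions bounded by $\kappa$, with zero integral if $j\ge2$. The space $V_{j,k}$ is spanned by the first $k$ trigonometric functions, the constant being omitted if $j\ge2$.

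\begin{proposition}\label{prop:add}
Let $\theta_j^0$ be $\beta_j$-H\"older on the circle, with supremum norm below $\kappa$. For large $n$, with probability at least $1-C/n$, randomized CAVI started at $\Pi$ has $\E r^2(q^{(t)})\le C\sum_j(\log n/n)^{2\beta_j/(2\beta_j+1)}$ for all $t\ge C\log n$. Here $C$ also depends on $d$ and $\theta^0$, but the prior does not depend on the $\beta_j$.
\end{proposition}

\subsection{An example with a warm start}
{\bf Sparse Gaussian mixture.} Let $X\sim\sum_{z=1}^k\varpi_z\mathcal N_p(\theta_z,I)$, with $k$ and the weights $\varpi_z>0$ fixed and known. Each of the $d=kp$ coordinates is a block with range $[-\kappa,\kappa]$. The true centers have norm at most $\kappa$, mutual distances at least $1/\kappa$, and $s_0\ge1$ nonzero entries in total.

\begin{proposition}\label{prop:mix}
If $s_0\log(nd)\le cn$, then with probability at least $1-C/n$ the following holds. From every $q^{(0)}$ with $r^2(q^{(0)})+K(q^{(0)})/n\le c$, randomized CAVI has $\E r^2(q^{(t)})\le Cs_0\log(nd)/n$ for all $t\ge Cd\log n$.
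\end{proposition}

The centers may be at any fixed positive distance. The analyses of high-dimensional EM in \cite{WGNL15,YC15} require a large one.

\section{More than two blocks: the updating scheme matters}\label{sec:scan}
With two blocks, the sequential scheme has the best of the three rates in \cite{BPY}. For convex quadratics, it loses a factor at most polynomial in $d$ against the randomized scheme \cite{SY21}. For general priors the loss is unbounded even when $d$ is fixed, so randomization cannot be dropped from Theorem~\ref{thm:main}(i).

\begin{theorem}[Sequential CAVI can be exponentially slower]\label{thm:scan}
For every $\rho_0\in(0,1/4]$ there are $d$ and $C$ with the following property. For each large $n$ there is a $d$-block model as in Remark~\ref{rem:gauss} with $\|\Omega-I\|_{\rm op}\le\rho_0$, and a prior satisfying P1 with $\eta=1$ and P2 at $\eps_n^2=2d\log n/n$. With $\alpha=1$ and $q^{(0)}=\Pi$, and with probability tending to one:
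\begin{itemize}
\item[(i)] randomized and parallel CAVI have $\E r^2(q^{(t)})\le C\log n/n$ for all $t\ge C\log n$;
\item[(ii)] sequential CAVI has $r^2(q^{(t)})\ge1$ for all $t\le\sqrt n/\log n$.
\end{itemize}
\end{theorem}

\section{Proofs of main results}\label{sec:proofs}
Write
\[
N=n\eps_n^2,\qquad \En(q)=\alpha nr^2(q)+K(q),\qquad u_x(q)=\E_q|\delta|_x^2,\qquad b_x(q)=\sum_j\E_q[\delta_j]_x^2 .
\]
Then $b_x\le u_x$, $\bar b=r^2$ and $\bar u\le\Lambda r^2$. Since $\nabla B_x(0)=0$, Assumption A1 gives
\begin{gather}
|\psi_x(\theta)|\le(1+\|\delta\|)|\delta|_x,\qquad |m_x(q)|\le|\E_q\psi_x|\le(1+r(q))\,u_x(q)^{1/2},\label{eq:m}\\
\big|\dot Q_x(\theta\mid m)[h]-\dot Q_x(\theta'\mid m')[h]\big|\le\big\{|\theta-\theta'|_x+(1+\|\delta\|)|m-m'|\big\}|h|_x .\label{eq:lip}
\end{gather}
The choice $(\theta',m')=(\theta^0,0)$ is allowed in \eqref{eq:lip}, and $\dot Q_x(\theta^0\mid0)=g_x$.

\subsection{From the population to the sample}
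Put $\mathbb D_n\phi(q)=|\sum_i\phi_{X_i}(q)-n\bar\phi(q)|$.

\begin{lemma}\label{lem:fluc}
Given $\gamma\in(0,1)$ and $r_1\ge1$, there is $C=C(\gamma,r_1,\Lambda)$ such that the following holds for any fixed probability measure $\Pi'$ on $\Theta$. With probability at least $1-Ce^{-N}$, for all $q\in\QMF$ with $r(q)\le r_1$ and all $\phi_x(q)\in\{u_x(q),b_x(q),v_x(q),s_x(q),\E_qg_x[\delta]\}$,
\[
\mathbb D_n\phi(q)\le\gamma nr^2(q)+C\{\KL(q\|\Pi')+N\}.
\]
\end{lemma}

\begin{proof}
Let $v_x^\circ=v_x-\E_qg_x[\delta]$ and $s_x^\circ=s_x-\E_qg_x[\delta]$. Each of $u,b,v^\circ,s^\circ$ has the form $\phi_x(q)=\E_qf_x+\Psi_x(\E_q\chi_x)$, where $\Psi_x(0)=0$ and
\[
|f_x(\theta)|\le|\delta|_x^2,\qquad|\chi_x(\theta)|\le2(1+\|\delta\|)|\delta|_x,\qquad|\Psi_x(a)-\Psi_x(a')|\le(|a|+|a'|)|a-a'| .
\]
For $u$ and $b$, take $\Psi=0$. For $v^\circ$, take $f=A-g[\delta]$, $\chi=\psi$ and $\Psi=-B$. For $s^\circ$, take $f=\dot A[\delta]-g[\delta]$, $\chi=(\psi,\dot\psi[\delta])$ and $\Psi(a_1,a_2)=-\langle\nabla B(a_1),a_2\rangle$.

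We approximate $\phi$ by a functional that is linear in $q^{\otimes J}$. Let $\tilde f,\tilde\chi$ be $f,\chi$ multiplied by $1\{\|\delta\|\le\ell\}$. For $\vartheta=(\theta^1,\dots,\theta^J)\in\Theta^J$, put
\[
\tilde\phi_x(\vartheta)=\frac1J\sum_l\tilde f_x(\theta^l)+\Psi_x(\hat\chi_x),\qquad\hat\chi_x=\frac1J\sum_l\tilde\chi_x(\theta^l).
\]
Let $\zeta=5r_1/(\ell-\Lambda)$ and $\vartheta\sim q^{\otimes J}$, and abbreviate $u=u_x(q)$. Lemma~\ref{lem:ui} in the appendix and the Cauchy--Schwarz inequality give
\begin{gather*}
|\E_q(f-\tilde f)|\le\zeta u,\qquad|\E_q(\chi-\tilde\chi)|\le2(1+r_1)\sqrt{\zeta u},\qquad\E_q|\chi|\le2(1+r_1)\sqrt u,\\
\E|\hat\chi|^2\le4(1+\ell)^2u,\qquad\E|\hat\chi-\E_q\tilde\chi|^2\le4(1+\ell)^2u/J .
\end{gather*}
Let $\beta=\gamma/(12\Lambda)$. Choosing first $\ell$ and then $J$ large, we get for every $x$
\begin{equation}\label{eq:maurey}
|\phi_x(q)-\E_{q^{\otimes J}}\tilde\phi_x|\le\big\{\zeta+8(1+r_1)^2\sqrt\zeta+8(1+\ell)^2/\sqrt J\big\}u_x(q)\le\beta u_x(q).
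\end{equation}

Next, $|\tilde\phi_x|\le5(1+\ell)^2J^{-1}\sum_l|\delta^l|_x^21\{\|\delta^l\|\le\ell\}$. Put $\hat r^2=J^{-1}\sum_l\|\delta^l\|^2$ and $\sigma=5\Lambda(1+\ell)^4$. By A2 and convexity, $\E_0|\tilde\phi_X|^k\le k!\,\sigma^k\hat r^2$. Expanding the exponential gives
\[
\E_0e^{t\tilde\phi_X}\le\exp\{t\,\E_0\tilde\phi_X+2t^2\sigma^2\hat r^2\}\qquad\text{for }|t|\le1/(2\sigma).
\]
Apply Lemma~\ref{lem:pb} with $t=\pm\beta/(2\sigma^2)$, $\nu_0=\Pi'^{\otimes J}$ and $\nu=q^{\otimes J}$. Then use \eqref{eq:maurey} in the sample and in the population. This yields
\begin{equation}\label{eq:self}
\mathbb D_n\phi(q)\le\beta\sum_iu_{X_i}(q)+2\Lambda\beta nr^2(q)+C\{\KL(q\|\Pi')+N\}.
\end{equation}
Taking $\phi=u$ and rearranging, we get $\sum_iu_{X_i}(q)\le4\Lambda nr^2(q)+C\{\KL(q\|\Pi')+N\}$. So the right side of \eqref{eq:self} is at most $\gamma nr^2(q)/2+C\{\KL(q\|\Pi')+N\}$.

It remains to treat the score. By A2 and Jensen's inequality, $t\,\E_0g_X[\delta]\le t^2\E_0|\delta|_X^2$ for all real $t$, so $\E_0g_X[\delta]=0$. For a fixed map $h(\theta)$ and $t>0$, A2 and Lemma~\ref{lem:pb} give, with probability at least $1-2e^{-N}$ and for all $q$,
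\begin{equation}\label{eq:score}
\Big|\sum_i\E_qg_{X_i}[h(\theta)]\Big|\le t\sum_i\E_q|h(\theta)|_{X_i}^2+\frac{\KL(q\|\Pi')+N}t .
\end{equation}
The choice $h(\theta)=\delta$ and $t=\beta$ completes the proof.
\end{proof}

The constant in front of the divergence is large. Tempering or P2 makes it small.

\begin{lemma}\label{lem:small}
Given $\gamma\in(0,1)$ and $r_1\ge1$, there is $\tau_0=\tau_0(\gamma,r_1,\Lambda)>0$ such that the following holds for $\tau\le\tau_0$, with $C=C(\gamma,r_1,\Lambda,\tau)$. Suppose $\eps_n\le1$, and either $\alpha\le\tau$ or P2 holds. With probability at least $1-Ce^{-N}$, for all $q\in\QMF$ with $r(q)\le r_1$ and all $\phi\in\{u,b,v,s\}$,
\begin{equation}\label{eq:fluc}
\alpha\,\mathbb D_n\phi(q)\le\gamma\En(q)+CN .
\end{equation}
\end{lemma}

\begin{proof}
If $\alpha\le\tau$, this is Lemma~\ref{lem:fluc} with $\Pi'=\Pi$. So assume P2, and let $K(q)<\infty$. Let $q'\in\QMF$ be the law of $\theta'=R\theta$ under $q$. Since $\|\theta'-\theta\|^2\le\E_0\omega^2\le\eps_n^2$, we have $r(q')\le r(q)+\eps_n$. Let $\Pi'$ give each point $y$ a mass proportional to $\Pi(R\theta=y)^\tau$. Using $q'(y)\le q'(y)^\tau$ and data processing,
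\[
\KL(q'\|\Pi')\le N+\tau\sum_yq'(y)\log\frac{q'(y)}{\Pi(R\theta=y)}\le N+\tau K(q).
\]
For $\beta\in(0,1)$, Lemma~\ref{lem:fluc} with parameters $(\beta,r_1+1)$ therefore gives
\begin{equation}\label{eq:round}
\mathbb D_n\phi(q')\le2\beta nr^2(q)+C_\beta\{\tau K(q)+N\},
\end{equation}
where $C_\beta$ does not depend on $\tau$.

We claim that for $\phi\in\{u,b,v^\circ,s^\circ\}$, with $C_1=C_1(r_1)$,
\begin{equation}\label{eq:cont}
|\phi_x(q)-\phi_x(q')|\le C_1\omega(x)\{u_x(q')^{1/2}+\omega(x)\}\le\beta u_x(q')+C_\beta\omega(x)^2 .
\end{equation}
For $u$ and $b$ this is Minkowski's inequality. By A1, the vectors $\E_q\psi_x-\E_{q'}\psi_x$ and $m-m'=m_x(q)-m_x(q')$ have norm at most $(2+r_1)\omega(x)$. Together with \eqref{eq:m}, this handles the term $B_x$ in $v^\circ$. The other term, $A_x-g_x[\delta]$, changes by at most $(|\delta'|_x+\omega)\omega$ between $\theta$ and $\theta'$. For $s^\circ$, the difference is the expectation of
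\[
\{\dot Q_x(\theta\mid m)-\dot Q_x(\theta'\mid m')\}[\delta']+\{\dot Q_x(\theta\mid m)-g_x\}[\theta-\theta'],
\]
which is bounded using \eqref{eq:m} and \eqref{eq:lip}. This proves \eqref{eq:cont}.

By Markov's inequality, $\sum_i\omega(X_i)^2\le2N$ except with probability $(2/e^2)^n\le e^{-N}$. Now \eqref{eq:score}, with reference measure $\Pi$, $h(\theta)=\theta-R\theta$ and $t=1/\tau$, gives
\[
\Big|\sum_i\E_qg_{X_i}[\theta-R\theta]\Big|\le\tau K(q)+3N/\tau .
\]
Add this to \eqref{eq:round}, and use \eqref{eq:cont} in the sample and in the population. The sum $\sum_iu_{X_i}(q')$ that appears is bounded by \eqref{eq:round} with $\phi=u$. We obtain
\[
\mathbb D_n\phi(q)\le8\Lambda\beta nr^2(q)+C_\beta\{\tau K(q)+N/\tau\}.
\]
Take $\beta=\gamma/(8\Lambda)$ and then $\tau_0\le\gamma/C_\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Set $r_1^2=\Lambda v_0+\Lambda^2$ and
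\[
\gamma=\min\Big\{\frac{\eta\lambda}{64\Lambda},\frac{v_0}{8r_1^2}\Big\},\qquad\tau=\min\Big\{\tau_0,\frac{\eta\lambda}8\Big\}.
\]
We work on the event where \eqref{eq:fluc} holds and, for $\mu\in\{\mu_1,\mu_\eta\}$,
\begin{equation}\label{eq:mu}
\sum_iu_{X_i}(\mu)+\Big|\sum_i\E_\mu g_{X_i}[\delta]\Big|\le CN .
\end{equation}
The last bound is Lemma~\ref{lem:fluc} with $q=\Pi'=\mu$, so the event has the stated probability. The rest of the proof is deterministic.

\medskip\noindent\emph{Step 1: descent.} For $q\in\QMF$ with $K(q)<\infty$, define
\[
S_q(\tilde q)=\alpha\sum_i\E_{\tilde q}Q_{X_i}\big(\theta\mid m_{X_i}(q)\big)+K(\tilde q).
\]
Convexity of $B_x$ gives $F(\tilde q)-F(q)\le S_q(\tilde q)-S_q(q)$. The update \eqref{eq:cavi} minimizes $S_q$ over the $j$th factor, and lowers it by exactly $G_j(q)=\KL(q_j\|q_j^+)$. So a step on block $j$ lowers $F$ by at least $G_j(q)$. Put $G=\sum_jG_j$.

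\medskip\noindent\emph{Step 2: the iterates stay in $\B$.} If $r(q)\le r_1$, then \eqref{eq:fluc} gives
\begin{equation}\label{eq:Fv}
|F(q)-\alpha n\bar v(q)-K(q)|\le\gamma\En(q)+CN .
\end{equation}
Take $c$ so small that $CN\le\alpha nv_0/8$. By \eqref{eq:init}, $F(q^{(0)})\le\frac34\alpha nv_0$. If $q^{(t)}\in\B$, then $r(q^{(t+1)})\le r_1$, because only one block changes. By \eqref{eq:Fv} and descent, $\alpha n\bar v(q^{(t+1)})\le F(q^{(0)})+\alpha nv_0/4\le\alpha nv_0$. So $q^{(t+1)}\in\B$ by A3.

Since $B_x\ge0$, we have $\bar v\le\bar u/2\le\Lambda r^2$. Thus \eqref{eq:Fv} and A3 also give
\begin{equation}\label{eq:equiv}
\frac{\En(q)}{2\Lambda}-CN\le F(q)\le2\Lambda\En(q)+CN\qquad\text{on }\B .
\end{equation}

\noindent\emph{Step 3: the available decrease.} We show that
\begin{equation}\label{eq:PL}
G(q)\ge\frac{\eta\lambda}8\En(q)-CN\qquad\text{for }q\in\B\text{ with }K(q)<\infty .
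\end{equation}
Let $a\in\{\eta,1\}$, $\mu=\mu_a$ and $\tilde q=q\circledast_a\mu\in\QMF$. By minimality, $G_j(q)\ge S_q(q)-S_q(\tilde q_j\otimes q_{-j})$. Let $\theta\sim q$ and $\theta^0+w\sim\mu$ be independent. Replacing $q_j$ by $\tilde q_j$ moves $\theta$ by $a(w_j-\delta_j)$. By Taylor's theorem and A1, this lowers $Q_x(\cdot\mid m)$ by at least
\[
a\,\dot Q_x(\theta\mid m)[\delta_j-w_j]-\frac{a^2}2[\delta_j-w_j]_x^2 .
\]
We sum over $j$ and take expectations, with $m=m_x(q)$. By \eqref{eq:m}, \eqref{eq:lip} and the Cauchy--Schwarz inequality,
\begin{align*}
\E\,\dot Q_x(\theta\mid m)[w]&\le\E\,g_x[w]+\{1+(1+r_1)^2\}\sqrt{u_x(q)u_x(\mu)},\\
\E\sum_j[\delta_j-w_j]_x^2&\le b_x(q)+2\sqrt{u_x(q)u_x(\mu)}+u_x(\mu).
\end{align*}
The square-root terms together are at most $\gamma u_x(q)+Cu_x(\mu)$. Using \eqref{eq:mu}, and then \eqref{eq:fluc} and \eqref{eq:rho}, we find
\begin{align*}
G(q)&\ge\alpha a\sum_i\Big(s_{X_i}-\frac a2b_{X_i}-\gamma u_{X_i}\Big)(q)+K(q)-K(\tilde q)-CN\\
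&\ge a\Big(1-\rho-\frac a2\Big)\alpha nr^2(q)+K(q)-K(\tilde q)-4\Lambda\gamma\En(q)-CN .
\end{align*}
For $a=1$ we have $K(\tilde q)=K(\mu_1)\le N$. For $a=\eta<1$, Lemma~\ref{lem:kl} in the appendix gives $K(\tilde q)\le(1+\tau)K(q)+N$. Hence, for every $\eta\in(0,1]$,
\begin{align*}
G(q)&\ge\eta\lambda\,\alpha nr^2(q)-\tau K(q)-4\Lambda\gamma\En(q)-CN,\\
G(q)&\ge-\tfrac12\alpha nr^2(q)+K(q)-4\Lambda\gamma\En(q)-CN .
\end{align*}
Add $\eta\lambda$ times the second inequality to the first. As $G\ge0$, this gives $2G\ge(\eta\lambda/2-\tau-8\Lambda\gamma)\En-CN$, and \eqref{eq:PL} follows.

\medskip\noindent\emph{Step 4: conclusion.} For fixed data, $A_{X_i}$ and $\psi_{X_i}$ are bounded on $\Theta$. So a fixed point has $K(q)<\infty$ and $G(q)=0$, and \eqref{eq:PL} gives (ii).

By \eqref{eq:equiv} and \eqref{eq:PL}, $G\ge c_1F-CN$ on $\B$, with $c_1=\eta\lambda/(16\Lambda)$. For the randomized scheme, Steps 1 and 2 give
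\[
\E\big[F(q^{(t+1)})\mid q^{(t)}\big]\le(1-c_1/d)F(q^{(t)})+CN/d .
\]
Therefore $\E F(q^{(t)})\le(1-c_1/d)^t\alpha nv_0+CN/c_1$, and \eqref{eq:equiv} gives (i). In the two-block case, the block $j$ that is updated at time $t\ge1$ has $G_j=G$, so the same recursion holds for the sequential scheme.

For general $d$, $F$ is bounded below on $\B$, so its successive decreases tend to zero. By Step 1 and Pinsker's inequality, $\|q^{(t+1)}-q^{(t)}\|_{\rm TV}\to0$. For fixed data, the map $q\mapsto\log(dq_j^+/d\Pi_j)$ is Lipschitz from total variation to the supremum norm. For $t\ge d$, the factor $q_j^{(t)}$ is the update computed from one of the previous $d$ states. Hence $G_j(q^{(t)})\to0$ for every $j$, and \eqref{eq:PL} gives (iii). \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Take $\Omega_{12}=-\rho$ and $v_0=8$. Let $\Pi_j$ put mass $1/2$ at $0$ and mass $2^{-k-2}$ at $a(1-\eta)^k$ for $k\ge0$, with $0^0=1$. Let $\mu_1=\mu_\eta$ be the point mass at the origin. Then $K(\mu_1)\le\log4$, and $\Pi\circledast_\eta\mu_\eta\le4\Pi$, which gives P1. P2 holds with $\omega=0$ and $R$ fixing every atom, since $\sum_k2^{-k\tau}<\infty$. Also $\bar v(q^{(0)})\le1$ and $K(q^{(0)})=\log16$, so \eqref{eq:init} holds for large $n$.

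Let $\xi=\Omega\bar X$, where $\bar X$ is the sample mean. The update is
\[
q_j^+(d\theta_j)\propto e^{-\alpha n(\theta_j-y)^2/2}\,\Pi_j(d\theta_j),\qquad y=\rho\,\E_q\theta_{3-j}+\xi_j .
\]
Put $\beta=a(\rho-1+\eta/2)>0$. With probability tending to one, $\max_j|\xi_j|+1/n\le\beta/2$. If $q_{3-j}(\{a\})\ge1-1/n$, then $y\ge a(1-\eta/2)+\beta/2$. Every atom other than $a$ is at most $a(1-\eta)$, and so satisfies
\[
(\theta_j-y)^2-(a-y)^2=(a-\theta_j)(2y-a-\theta_j)\ge a\eta\beta .
\]
Hence $q_j^+(\{a\})\ge1-4e^{-\alpha na\eta\beta/2}\ge1-1/n$ for large $n$. By induction both factors keep this property forever, and $r^2(q^{(t)})\ge2a^2(1-1/n)\ge a^2$. \qed

\subsection{Proof of Theorem \ref{thm:scan}}
Let $H=\sum_{k=1}^{d-1}1/k$, and choose $d$ with $8/H\le\rho_0$. The parameter has coordinates $l=0,\dots,J-1$, where $J=\lceil\sqrt n/\log n\rceil+d$. Coordinate $l$ lies in block $j\equiv l+1\pmod d$. Let $\Omega_{ll'}=\sigma(|l-l'|)$, where
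\[
\sigma(0)=1,\qquad\sigma(k)=\frac1{H(k-d)}\quad\text{for }0<k<2d,\ k\ne d,
\]
and $\sigma(k)=0$ otherwise. The diagonal blocks of $\Omega$ are identities. The Toeplitz matrix $\Omega-I$ has as its symbol the Fej\'er polynomial
\[
-\frac4H\sin(dy)\sum_{k=1}^{d-1}\frac{\sin ky}k .
\]
The last sum is bounded by $2$ in absolute value, uniformly in $d$ and $y$ \cite{Zyg}. So $\|\Omega-I\|_{\rm op}\le\rho_0$.

Let $a_l=(1-1/(10J))^l\in[0.9,1]$, and let $e_l$ be the coordinate vectors. The prior $\Pi_j$ puts mass $n^{-2}$ at $0$ and at each $a_le_l$ with $l\ge d$ in block $j$. It puts the remaining mass, which is at least $1-1/n$, at $a_{j-1}e_{j-1}$. The origin has prior mass $n^{-2d}$ and there are at most $n^d$ atoms, so P1 and P2 hold. The coordinates of $\xi=\Omega\bar X$ are $\mathcal N(0,1/n)$. We work on the event $\|\xi\|_\infty\le2\sqrt{\log n/n}$, and note that this bound is $o(1/J)$.

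\emph{Part (i).} Theorem~\ref{thm:main} applies to the randomized scheme with $\eta=1$, $\lambda=1/4$ and $v_0=4d$. Let $q'$ be the parallel update of $q$. Compare each $q_j'$ with the point mass at $0$ and sum over $j$. Since each atom of $\Pi_j$ has at most one nonzero coordinate,
\[
\tfrac12r^2(q')\le\rho_0\,r(q')r(q)+\sqrt d\,\|\xi\|_\infty\,r(q')+2d\log n/n .
\]
So $r(q')\le r(q)/2+C\sqrt{\log n/n}$, which gives the claim for the parallel scheme.

\emph{Part (ii).} We prove by induction on $t\le J-d$ that, for $l=t,\dots,t+d-1$, the factor of $q^{(t)}$ containing coordinate $l$ puts mass at least $1-1/n$ on $a_le_l$. This holds at $t=0$, and it implies $r^2(q^{(t)})\ge1$. Suppose it holds at some $t<J-d$. The next step updates the block $j$ that contains coordinate $t$. It multiplies the prior weights by $\exp\{-n[U(\theta_j)+o(1/J)]\}$, uniformly in $t$ and $\theta_j$, where
\[
U(\theta_j)=\tfrac12|\theta_j|^2+\theta_j'\,\Omega\sum_{k=1}^{d-1}a_{t+k}e_{t+k}.
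\]
We have $U(0)=0$. For $l\notin\{t,t+d\}$ in block $j$, all the lags involved exceed $d$, so $U(a_le_l)\ge0$. The numbers $\sigma(1),\dots,\sigma(d-1)$ are negative with sum $-1$, so $U(a_{t+d}e_{t+d})\le0.5-0.81$. Finally, put $y_t=\sum_{k=0}^{d-1}a_{t+k}e_{t+k}$. The Toeplitz structure gives $y_{t+1}'\Omega y_{t+1}=a_1^2\,y_t'\Omega y_t$, and $y_t'\Omega y_t\ge1$. Therefore
\[
U(a_te_t)-U(a_{t+d}e_{t+d})=\tfrac12(1-a_1^2)\,y_t'\Omega y_t\ge\frac1{20J}.
\]
The new factor thus puts mass at most $n^2e^{-n/(40J)}\le1/n$ outside $a_{t+d}e_{t+d}$. This completes the induction. \qed

\section{Discussion}\label{sec:disc}
Below the threshold $1-\eta/2$, the local optima of the ELBO in $\B$ are statistically harmless, and randomized CAVI reaches the contraction rate in logarithmically many sweeps. The conditions on the model and on the prior are checked separately.

The theory has limits. Each block must be bounded, so Gaussian slabs and Gaussian processes are covered only after truncation. The constants are not optimized, and the temperature or the exponent $a$ in \eqref{eq:ms} must be chosen according to the constants of the model. The results concern estimation error, and say nothing about the coverage of credible sets. We also leave open whether a fresh random permutation in each sweep avoids the slowdown in Theorem~\ref{thm:scan}.

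\appendix
\begin{center}{\bf\Large Appendix}\end{center}

\section{Some auxiliary results}
\begin{lemma}\label{lem:kl}
$K(q\circledast_\eta\mu)\le(1+\tau)K(q)+D_{1+1/\tau}(\Pi\circledast_\eta\mu\,\|\,\Pi)$.
\end{lemma}
\begin{proof}
Let $\tilde q=q\circledast_\eta\mu$ and $\tilde\Pi=\Pi\circledast_\eta\mu$. Then $K(\tilde q)=\KL(\tilde q\|\tilde\Pi)+\E_{\tilde q}\log(d\tilde\Pi/d\Pi)$. By the variational formula, the last term is at most $\tau\KL(\tilde q\|\tilde\Pi)+D_{1+1/\tau}(\tilde\Pi\|\Pi)$. By data processing, $\KL(\tilde q\|\tilde\Pi)\le K(q)$.
\end{proof}

\begin{lemma}\label{lem:ui}
If $q\in\QMF$, $r(q)\le r_1$ and $\ell>\Lambda$, then for every $x$,
\[
\E_q\big[|\delta|_x^2\,1\{\|\delta\|>\ell\}\big]\le\frac{5r_1}{\ell-\Lambda}\,u_x(q).
\]
\end{lemma}
\begin{proof}
We may assume $\zeta:=r_1/(\ell-\Lambda)\le1$. Work in the Hilbert space defined by $|\cdot|_x$. Put $Y_j=\delta_j-\E_q\delta_j$, $\sigma^2=\sum_j\E_q|Y_j|_x^2$ and $W=\sum_{j\ne l}\langle Y_j,Y_l\rangle_x$. Independence gives $u_x(q)=|\E_q\delta|_x^2+\sigma^2$ and $\E_qW^2\le2\sigma^4$. Also
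\[
|\delta|_x^2\le2|\E_q\delta|_x^2+2\sum_j|Y_j|_x^2+2W .
\]
The event $\{\|\delta\|>\ell\}$ is contained in $\{\|\delta_{-j}\|>\ell-\Lambda\}$, which is independent of $Y_j$ and has probability at most $\zeta^2$. So the left side is at most $2\zeta^2u_x(q)+2\sqrt2\,\zeta\sigma^2\le5\zeta u_x(q)$.
\end{proof}

\section{Proofs related to applications}
\subsection*{Proof of Proposition \ref{prop:ms}}
Let $M=nd$ and $\Theta_{j,k}=\Theta_j\cap V_{j,k}$. Take $\mu_1=\mu_\eta=\mu$, whose $j$th factor $\mu^j$ is uniform on $(1-1/M)\theta_j^\dagger+M^{-1}\Theta_{j,k_j}$. Then $r(\mu)\le\|\theta^\dagger-\theta^0\|+2\Lambda/n$. The laws $U_{j,k}$, $k\ge0$, are mutually singular, and $w_{j,k}\ge(1-1/M)M^{-ak}$. So
\[
\KL(\mu^j\|\Pi_j)=\log(M^{k_j}/w_{j,k_j})\le(a+1)k_j\log M+2/M .
\]
Let $\eta<1$. For $k\le k_j$, conditioning on the first summand gives $U_{j,k}\circledast_\eta\mu^j\le(M/\eta)^{k_j}U_{j,k_j}$. For $k>k_j$, conditioning on the second gives $U_{j,k}\circledast_\eta\mu^j\le(1-\eta)^{-k}U_{j,k}$. Hence
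\[
D_{1+1/\tau}(\Pi_j\circledast_\eta\mu^j\|\Pi_j)\le\tau\log\Big[\Big\{\frac{(M/\eta)^{k_j}}{w_{j,k_j}}\Big\}^{1/\tau}+\sum_{k\ge1}\{M^3(1-\eta)\}^{-k/\tau}\Big].
\]
For large $n$ the last sum is at most $1/M$, so the right side is at most $Ck_j\log M+3/M$. Summing over $j$ gives P1.

By the volume bound, $\Theta_{j,k}$ is covered by at most $(3M)^k$ translates of $M^{-1}\Theta_{j,k}$ with centers in $\Theta_{j,k}$. Let $R_j$ fix $0$ and send each point of $\Theta_{j,k}\setminus V_{j,k-1}$ to the center of a translate containing it. Then
\[
\sum_y\Pi_j(R_j\theta_j=y)^\tau\le1+\sum_{k\ge1}(3M)^kM^{-3k}\le1+1/M,
\]
and the product over $j$ is at most $e$. We may take $\omega=M^{-1}\sum_j\omega_j$, and convexity gives $\E_0e^{n^2\omega^2/\Lambda^2}\le2$. This proves P2. \qed

\subsection*{Proof of Proposition \ref{prop:any}}
In (a), let $\Gamma_j'$ be the dilation, so that $\Gamma_j\circledast_\eta\Gamma_j'=\Gamma_j$. Let the factors of $\mu_1$ and $\mu_\eta$ be $\Gamma_j$ and $\Gamma_j'$ conditioned on $S_j$. In (b), let both be $\Pi_j^{(1)}$ conditioned on $S_j$, and note that $\Pi_j^{(1)}\le2\Pi_j$ and $\Pi_j\circledast_\eta\Pi_j^{(1)}\le2\Pi_j$. In both cases, $\mu_1$ and $\Pi\circledast_\eta\mu_\eta$ are carried by the convex set $\Theta$, and have densities at most $2^d\exp(n\sum_j\epsilon_j^2)$ with respect to $\Pi$. \qed

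\subsection*{Proof of Propositions \ref{prop:sparse} and \ref{prop:add}}
Put $\xi=\E_0[Z\mid x]-f_{\theta^0}(w)$. Then \eqref{eq:model} holds with
\[
\psi_x=f_\delta(w),\qquad T_x=z-\E_0[Z\mid x],\qquad A_x=f_\delta(w)^2/2-\xi f_\delta(w).
\]
The function $B_x''$ is zero or the variance of a truncated standard normal, so $B_x''\le1$. Thus A1 holds with $[h_j]_x=|f_{h_j}(w)|$ and $|h|_x^2=f_h(w)^2+\sum_jf_{h_j}(w)^2$. By Jensen's inequality, $\E_0[e^{g_X[h]}\mid W]\le e^{f_h(W)^2/2}$. In the sparse case, $\|\cdot\|$ is equivalent to the Euclidean norm, and $|\delta|_X^2$ has sub-exponential norm at most $C\|\delta\|^2$. In the additive case, $|\delta|_X^2$ is bounded and has mean at most $(d+1)\|\delta\|^2$. This gives A2, and the envelope condition of Proposition~\ref{prop:ms} is immediate. In both cases $\E_0f_\delta^2\ge c\|\delta\|^2$; in the additive case this follows from orthogonality of the components under Lebesgue measure.

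Let $L(\theta)=\KL(P_{\theta^0}\|P_\theta)$ for the observed data, and $\theta^q=\E_q\theta$. The function $\varphi(y)=y^2/2-\xi y-B_x(y)$ is convex and vanishes at $0$. With $y=\E_qf_\delta(w)$,
\[
v_x(q)=\varphi(y)+\tfrac12{\rm Var}_qf_\theta(w),\qquad s_x(q)=y\varphi'(y)+{\rm Var}_qf_\theta(w)\ge v_x(q).
\]
In particular, $L$ is convex and $\bar v(q)=L(\theta^q)+\frac12\E_q\|\theta-\theta^q\|^2$.

In Gaussian regression $L=\E_0f_\delta^2/2$. In probit regression, Pinsker's inequality gives, with $\Phi$ the normal distribution function,
\[
L(\theta)\ge2\Phi'(\ell)^2\,\E_0\big[f_\delta^2\,1\{|f_{\theta^0}|+|f_\delta|\le\ell\}\big].
\]
For $\|\delta\|\le1$ and a large constant $\ell$, the last expectation is at least $\E_0f_\delta^2/2$. This follows from boundedness in the additive case, and from $\E_0f_\delta^4\le C(\E_0f_\delta^2)^2$ and the Cauchy--Schwarz inequality in the sparse case. By convexity, $L(\theta)\ge c\min\{\|\delta\|^2,\|\delta\|\}$ on $\Theta$.

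It follows that for every $v_0$, A3 holds with $\B=\{\bar v\le v_0\}$ and some $\Lambda$. Since $\bar s\ge\bar v$, we get $\rho\le1-1/\Lambda$. Now $\bar v(\Pi)\le Cr^2(\Pi)$ is bounded uniformly over $a\ge1$, so we can fix $v_0\ge4\bar v(\Pi)$ before choosing $a$. Apply Theorem~\ref{thm:main} with $\eta=2\lambda=1/\Lambda$, and Proposition~\ref{prop:ms} with $a\ge3/\tau$. In the sparse case take $\theta^\dagger=\theta^0$. In the additive case take $k_j\asymp(n/\log n)^{1/(2\beta_j+1)}$. Jackson's theorem gives $\theta_j^\dagger\in V_{j,k_j}$ within $Ck_j^{-\beta_j}$ of $\theta_j^0$ in supremum norm, and $\theta_j^\dagger\in\Theta_j$ for large $n$. \qed

\subsection*{Proof of Proposition \ref{prop:mix}}
Here $T_x$ is the centered indicator vector of the label, and $\psi_x(\theta)_z=\langle x-\theta_z^0,\delta_z\rangle-|\delta_z|^2/2$. The function $Q_x(\cdot\mid m)$ is a convex combination of the $-\psi_x(\cdot)_z$. So A1 holds with $[h_j]_x=|h_j|$ and $|h|_x^2=|h|^2+\sum_z\langle x-\theta_z^0,h_z\rangle^2$. We have $g_X[h]=-\E_0[\langle X-\theta_Z^0,h_Z\rangle\mid X]$, so $\E_0e^{g_X[h]}\le e^{|h|^2/2}$. Also $|h|_X$ has sub-Gaussian norm at most $C|h|$. This gives A2 and the envelope condition of Proposition~\ref{prop:ms}.

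Let $r=r(q)\le1$, $h=\E_q\delta$ and $y_z=\langle X-\theta_z^0,h_z\rangle$. Both $\E_q\psi_X$ and $\E_q\dot\psi_X[\delta]$ equal $y+O(r^2)$, and $\E_0|y|^3\le Cr^3$. The third derivatives of $B_x$ are bounded, and $y'\nabla^2B_X(0)y={\rm Var}_0(y_Z\mid X)$. Moreover $\bar A(\theta)=\frac12\sum_z\varpi_z|\delta_z|^2$ and $\E_0y_Z^2=\sum_z\varpi_z|h_z|^2$. So a Taylor expansion shows that $\bar s(q)$ and $2\bar v(q)$ both equal
\[
\E_0\,g_X[h]^2+\sum_z\varpi_z\,\E_q|\delta_z-h_z|^2+O(r^3).
\]
The first term is positive for $h\ne0$, because derivatives of Gaussian densities with distinct centers are linearly independent. By rotation invariance, we may compute it with all the vectors $\theta_z^0,h_z$ in $\R^{2k}$. Compactness then bounds it below by $c|h|^2$, uniformly in $p$. Hence there is $r_0>0$ such that $\min\{\bar s,\bar v\}\ge cr^2$ whenever $r\le r_0$.

Take $\B=\{r\le r_0,\ \bar v\le v_0\}$. Let $q'$ differ from $q\in\B$ in the $l$th coordinate of one center, with $\bar v(q')\le v_0$. Since $B_x$ is convex, $\E_{q'}\KL(P_{\theta^0}\|P_\theta)\le\bar v(q')\le v_0$. The $l$th coordinate of $X$ has second moment at most $1+\kappa^2$ under every $P_\theta$. Comparing its means through the Hellinger distance gives
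\[
\Big(\sum_z\varpi_z\delta_{zl}\Big)^2\le4(1+\kappa^2)\,\KL(P_{\theta^0}\|P_\theta).
\]
The unchanged factors contribute at most $r^2(q)\le Cv_0$, so $r^2(q')\le Cv_0$. For small $v_0$ this is at most $r_0^2$, which proves A3. Finally $\rho\le1-c$, and Theorem~\ref{thm:main} with small $\eta$ and Proposition~\ref{prop:ms} with $\theta^\dagger=\theta^0$ give the result. \qed

\end{document}
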